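# A Gap Between One and Three in the Convergence Rates of Minimal Embedding Systems of Smooth Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding system encloses all trajectories starting in a box of width $\delta$ by one moving box. We ask which convergence rates its error can have as $\delta\to0$. We consider $C^3$ vector fields without disturbances, on a fixed horizon, locally uniformly over an open set of initial states. We prove that the error of the minimal embedding system is either of order exactly $\delta$ or is $O(\delta^3)$. A sign condition on the Jacobian along trajectories decides which case occurs. The attainable rates are exactly $\{1\}\cup[3,\infty]$, and polynomial vector fields attain fractional rates such as $10/3$. For smooth neural network feedback loops with second-order accurate component bounds, we characterize when the interconnection-based and interaction-based embeddings converge faster than linearly. The gap can fail with one ReLU or with a time-varying disturbance.

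## I. Introduction

*Problem Description and Motivations.* Interval reachability is usually refined by partitioning the initial set. The benefit depends on how fast the error decreases with the size of a cell. For inclusion functions the picture is familiar: natural inclusion functions converge linearly, and Jacobian-based ones converge quadratically.

Jafarpour, Harapanahalli, and Coogan [1, Definition 4] define a convergence rate for embedding systems and ask how it relates to the rate of the inclusion function. They observe that an exact inclusion function can give rate $\infty$ or rate $1$. We ask what lies between these values. Taylor expansion suggests that once the linear error vanishes, a quadratic error remains. We show that, for $C^3$ disturbance-free dynamics, vanishing of the linear error on an open set forces the quadratic error to vanish too.

*Literature Review.* Enclosures by differential inequalities go back to Müller [2], and their overestimation is the wrapping effect of Moore [3]. Abate, Dutreix, and Coogan [4] construct the tightest embedding system. It is exact for systems that are monotone with respect to an orthant [5]. Anguelov and Markov [6] study the limiting interval enclosure under the name wrapping function, and Anguelov [7] gives conditions for the absence of wrapping in linear systems. Schaber, Scott, and Barton [8] prove guaranteed convergence orders for state bounds and relaxations. Exact interval hulls are also available when the signs of the sensitivities are constant over the initial box [9].

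The first-order error is understood to come from cancellation between paths. Mao et al. [10] and Xie and Alanwar [11] give exactness criteria of this kind for linear networks and linear recurrences. Our sign condition is the continuous-time counterpart, and we borrow its name from related conditions on feedback and feedforward loops [12], [13]. Third-order enclosures of a single function can be designed using polynomial approximation [14]. To our knowledge, no earlier work shows that first-order exactness forces a higher order, or determines the possible rates.

*Contributions.* First, we show that bounding a $C^3$ sum term by term loses only $O(\delta^3)$ if the partial derivatives of the terms never cancel. The same holds for composition with a $C^3$ diffeomorphism. The derivatives may change sign inside the box, so corner arguments such as [5], [9] do not apply.

Second, we prove the rate gap for $C^3$ disturbance-free systems (Theorem 3). It gives an answer to the question in [1]. Either no inclusion function improves on rate one, or every inclusion function of order $\beta\in[1,3]$ gives an embedding system of rate at least $\beta$.

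Third, we apply the result to the two closed-loop constructions of [1], for smooth controllers and second-order accurate component bounds.

Finally, we realize every rate that the gap allows, and show by examples that its hypotheses are needed.

## II. Mathematical Preliminary and Notations

A *box* $X\subset\mathbb R^n$ is a product of compact, possibly degenerate, intervals. Its *width* $|X|$ is the length of its longest side. For $i\in\{1,\dots,n\}$ and $\sigma\in\{\pm1\}$, let
$$h_{i\sigma}(X)=\max_{z\in X}\sigma z_i,$$
and let $X^{i\sigma}$ be the face on which this maximum is attained. The $\ell_\infty$ Hausdorff distance between boxes is $d(X,Y)=\max_{i,\sigma}|h_{i\sigma}(X)-h_{i\sigma}(Y)|$. The smallest box containing a compact set $S$ is $\square S$. A collection of real numbers is *aligned* if they are all nonnegative or all nonpositive.

We consider
$$\dot x=f(x),\qquad f\in C^3(\mathbb R^n,\mathbb R^n),\tag{1}$$
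with flow $\phi_t$. We fix $T>0$ and a nonempty open set $U$ whose trajectories exist on $[0,T]$. Constant uncertain parameters can be included as states. We write
$$A(t,x)=Df(\phi_t(x)),\qquad \Phi(t,x)=D\phi_t(x).$$

## III. Problem Statement

For an initial box $X$, the best interval enclosure at time $t$ is $H_t=\square\phi_t(X)$. The *minimal embedding system* [1], [4] moves a box $E_t$ from $E_0=X$ according to
$$\frac{d}{dt}h_{i\sigma}(E_t)=M_{i\sigma}(E_t),\qquad M_{i\sigma}(Y)=\max_{z\in Y^{i\sigma}}\sigma f_i(z).\tag{2}$$
Its right-hand side is locally Lipschitz [4, Theorem 1], and $H_t\subseteq E_t$ [1, Proposition 5]. A one-point box follows (1). Hence, for small boxes $X$ in a compact subset of $U$, the solution exists on $[0,T]$ and $|E_t|=O(|X|)$.

**Definition 1 (Convergence rate).** The *error* is $e(X)=\max_{t\in[0,T]}d(E_t,H_t)$. The *rate* $\alpha$ is the supremum of the exponents $a$ such that, for every compact $\mathcal K\subset U$, we have $e(X)=O(|X|^a)$ for boxes $X\subset\mathcal K$ as $|X|\to0$.

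The definition in [1] compares only the largest widths. Its local version uses the *width error*
$$e^{\mathrm w}(X)=\max_{t\in[0,T]}\big(|E_t|-|H_t|\big)\le 2e(X).$$
We treat this version in Theorem 3(iii).

**Rate Problem.** Determine the values that $\alpha$ can take, and the systems for which $\alpha>1$.

## IV. Interval Analysis Without Cancellation

In this section, we study static maps. The index set $\Omega$ is either a finite set with counting measure or a compact interval with Lebesgue measure. Functions indexed by $\omega\in\Omega$, and their derivatives of the stated orders, are jointly continuous in $(\omega,x)$. Constants in $O(\cdot)$ depend only on $n$, the measure of $\Omega$, and bounds on these derivatives.

### A. Aligned Functions

The first lemma uses the sorting argument behind the Lovász extension [15].

**Lemma 1 (Proportional slopes).** *Let $g,s$ be $C^1$ near a box $X$ with $|X|\le\delta$, and let $x^*$ maximize $s$ on $X$. Suppose that for each nondegenerate coordinate $j$ of $X$ there is a constant $\theta_j\ge0$ with $|\partial_jg-\theta_j\partial_js|\le\varepsilon$ on $X$. Then $\max_Xg\le g(x^*)+n\delta\varepsilon$.*

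*Proof.* Put $\theta_j=0$ for degenerate coordinates, and relabel so that $\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}:=0$. Given $y\in X$, let $y^j$ agree with $y$ in the first $j$ coordinates and with $x^*$ in the others. Integrating along the segments from $y^{j-1}$ to $y^j$ gives
$$\begin{aligned}g(y)-g(x^*)&\le\sum_j\theta_j\big(s(y^j)-s(y^{j-1})\big)+n\delta\varepsilon\\&=\sum_j(\theta_j-\theta_{j+1})\big(s(y^j)-s(x^*)\big)+n\delta\varepsilon.\end{aligned}$$
Every term of the last sum is nonpositive. ∎

**Lemma 2 (Structure of aligned functions).** *Let $a_\omega$, $\omega\in\Omega$, be $C^2$ functions whose values are aligned at each point of a neighborhood of a box $Q$. Put $a=\int a_\omega\,d\omega$. Then one of the following holds:*

*(a) all $a_\omega$ are nonnegative on $Q$, or all are nonpositive on $Q$;*

*(b) the $a_\omega$ have a common zero in $Q$, and there are constants $\theta_\omega\ge0$ with $\int\theta_\omega\,d\omega=1$ such that, on $Q$,*
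$$a_\omega=\theta_\omega a+O\big((1+\theta_\omega)|Q|^2\big).$$

*Proof.* The set where some $a_\omega$ is positive and the set where some $a_\omega$ is negative are disjoint and relatively open in $Q$. If (a) fails, both are nonempty. Since $Q$ is connected, some $p\in Q$ lies in neither, and all $a_\omega$ vanish at $p$.

Let $v_\omega=\nabla a_\omega(p)$. Alignment near $p$ gives $(v_\omega\cdot y)(v_{\omega'}\cdot y)\ge0$ for all $y\in\mathbb R^n$. Hence the nonzero $v_\omega$ lie on one ray. It follows that $v_\omega=\theta_\omega\nabla a(p)$, where $\theta_\omega$ is proportional to $\|v_\omega\|$ and has integral one. If all $v_\omega$ vanish, take $\theta_\omega$ constant. The function $a_\omega-\theta_\omega a$ and its gradient vanish at $p$, so Taylor's theorem gives (b). ∎

We will apply Lemma 2 to one family for each coordinate $j$. We call $j$ *fixed* if (a) holds and *free* otherwise. The *reduced face* $X'$ of a box $X\subseteq Q$ is obtained by placing each fixed coordinate at an endpoint. We use the upper endpoint if its family is nonnegative, and the lower endpoint otherwise.

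### B. Sums and Compositions

**Theorem 1 (Common near-maximizer).** *Let $G_\omega$, $\omega\in\Omega$, be $C^3$ on a neighborhood of a box $X$. Suppose that for each $j$ and each $x$ in this neighborhood, the numbers $\partial_jG_\omega(x)$, $\omega\in\Omega$, are aligned. Then some $x^*\in X$ satisfies*
$$\int\Big(\max_XG_\omega-G_\omega(x^*)\Big)d\omega=O(|X|^3).$$

*Proof.* Apply Lemma 2 on $X$ to each family $(\partial_jG_\omega)_\omega$, obtaining weights $\theta_{\omega j}$ for the free coordinates. Every $G_\omega$ attains its maximum over $X$ on $X'$. Let $x^*$ maximize $s=\int G_\omega\,d\omega$ on $X'$. By Lemma 1,
$$\max_XG_\omega-G_\omega(x^*)=O\Big(\Big(1+\sum_{j\text{ free}}\theta_{\omega j}\Big)|X|^3\Big).$$
Integrate over $\omega$. ∎

The next theorem bounds the cost of wrapping an intermediate set in a box.

**Theorem 2 (Cubic cost of wrapping).** *Let $X\subseteq Q$ be boxes. Let $\phi$ be a $C^3$ map from a neighborhood of $Q$ to $\mathbb R^n$ such that $H:=\square\phi(X)\subseteq\phi(Q)$. Let $g$ be a scalar $C^3$ function near $\phi(Q)$. Suppose that for each $j$ and each $x$ near $Q$, the chain-rule terms*
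$$a_{kj}(x)=\partial_kg(\phi(x))\,\partial_j\phi_k(x),\qquad k=1,\dots,n,$$
*are aligned. Then*
$$\max_Hg\le\max_X(g\circ\phi)+O(|Q|^3).$$

*Proof.* Put $\delta=|Q|$ and $s=g\circ\phi$, so that $\partial_js=\sum_ka_{kj}$. Apply Lemma 2 on $Q$ to each family $(a_{kj})_k$. For free $j$ we obtain $\theta_{kj}\in[0,1]$ with
$$a_{kj}=\theta_{kj}\partial_js+O(\delta^2)\quad\text{on }Q.\tag{3}$$
Let $x^*$ maximize $s$ on $X'$, and put $z^*=\phi(x^*)$. By the intermediate value theorem, every $z\in H$ has the form
$$z=(\phi_1(x^1),\dots,\phi_n(x^n)),\qquad x^1,\dots,x^n\in X.$$
We show that $g(z)\le s(x^*)+O(\delta^3)$.

*Step 1: Fixed coordinates.* Move the fixed coordinates of $x^1,\dots,x^n$, one at a time, to their values on $X'$. During this motion $z$ stays in $H\subseteq\phi(Q)$. The derivative of $g(z)$ with respect to $x^k_j$ therefore has the form $b(x'')c(x')$, where $b=(\partial_kg)\circ\phi$, $c=\partial_j\phi_k$, and $x',x''\in Q$.

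Suppose $bc\ge0$ on $Q$, the other case being symmetric. If $b(x'')c(x')<0$, then $b(x')b(x'')\le0$ and $c(x')c(x'')\le0$. Both factors then have zeros in $Q$, so both are $O(\delta)$. Each move thus decreases $g(z)$ by at most $O(\delta^3)$, and we may assume that all $x^k$ lie in $X'$.

*Step 2: Regular outputs.* Call $k$ *critical* if $(\partial_kg)\circ\phi$ has a zero in $Q$, and *regular* otherwise. For critical $k$, we have $\partial_kg=O(\delta)$ on $\phi(Q)$. For regular $k$ and free $j$, the zero of $a_{kj}$ given by Lemma 2 is a zero of $\partial_j\phi_k$. Hence $\partial_j\phi_k=O(\delta)$ on $Q$, and $\phi_k$ varies by $O(\delta^2)$ on $X'$.

Let $\pi:H\to H$ replace the regular coordinates of a point by those of $z^*$. With $c_k=\partial_kg(z^*)$, we get
$$g(z)=g(\pi z)+\sum_{k\text{ regular}}c_k\big(\phi_k(x^k)-\phi_k(x^*)\big)+O(\delta^3).$$
For regular $k$ and free $j$,
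$$\partial_j(c_k\phi_k)=a_{kj}+O(\delta^2)=\theta_{kj}\partial_js+O(\delta^2).$$
Lemma 1 on $X'$ bounds each summand above by $O(\delta^3)$. Thus $g(z)\le g(\pi z)+O(\delta^3)$.

*Step 3: Critical outputs.* Choose $\bar x\in X'$ such that
$$\sum_{k\text{ critical}}\theta_{kj}(x^k_j-\bar x_j)=0\quad\text{for every free }j.\tag{4}$$
Here $\bar x_j$ is a weighted mean, or is arbitrary if the weights vanish. The segment from $\pi\phi(\bar x)$ to $\pi z$ lies in $H$, so each of its points is $\phi(x'')$ for some $x''\in Q$. The derivative of $g$ along the segment at that point is
$$\sum_{k\text{ critical}}\partial_kg(\phi(x''))\big(\phi_k(x^k)-\phi_k(\bar x)\big)=\sum_{j\text{ free}}\ \sum_{k\text{ critical}}a_{kj}(x'')(x^k_j-\bar x_j)+O(\delta^3),$$
where we linearized $\phi_k$ at $x''$ and used $\partial_kg=O(\delta)$. By (3) and (4), the right side is $O(\delta^3)$. Therefore $g(\pi z)=R(\bar x)+O(\delta^3)$, where $R=g\circ\pi\circ\phi$.

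Finally, $\pi\phi-\phi=O(\delta^2)$ on $X'$. For free $j$, it follows that on $X'$
$$\partial_jR=\sum_{k\text{ critical}}a_{kj}+O(\delta^2)=\Big(\sum_{k\text{ critical}}\theta_{kj}\Big)\partial_js+O(\delta^2).$$
Lemma 1 gives $R(\bar x)\le R(x^*)+O(\delta^3)$, and $R(x^*)=s(x^*)$. ∎

**Remark 1 (The role of invertibility).** The hypothesis $H\subseteq\phi(Q)$ cannot be dropped. For $\phi(x)=(x_1,x_1)$ and $g(z)=-z_1z_2$, the chain-rule terms are aligned, but wrapping the image of $[-\delta,\delta]^2$ costs $\delta^2$. Flows satisfy the hypothesis because they are diffeomorphisms.

## V. Convergence Rates of Embedding Systems

In this section, we apply the static estimates to the flow of (1). From now on, constants may depend on $f$, $T$, and the compact set $\mathcal K$.

### A. Coherent Initial States

**Definition 2 (Coherence).** A *timed walk* from $j$ to $i$ consists of indices $j=i_0,\dots,i_m=i$ with $i_r\ne i_{r-1}$, and times $0\le t_1\le\dots\le t_m\le T$. Its *weight* at $x$ is
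$$\prod_{r=1}^mA_{i_ri_{r-1}}(t_r,x).$$
The empty walk from $i$ to $i$ has weight $1$. The state $x$ is *coherent* if, for each pair $(j,i)$, the weights of all timed walks from $j$ to $i$ are aligned. The set $U$ is coherent if all its points are.

For a constant sign pattern, coherence means that there is no negative cycle of length at least two and no pair of oppositely signed paths with the same endpoints. Definition 2 allows the signs to differ from one trajectory to another.

Variation of constants around the diagonal of $A$ gives the absolutely convergent series
$$\Phi_{ij}(t)=\sum_{j=i_0,\dots,i_m=i}\ \int_{0\le t_1\le\dots\le t_m\le t}\ \prod_{r=1}^mA_{i_ri_{r-1}}(t_r)\,\exp\Big(\sum_{r=0}^m\int_{t_r}^{t_{r+1}}A_{i_ri_r}\Big)\,dt_1\cdots dt_m.\tag{5}$$
Here consecutive indices are distinct, $t_0=0$, and $t_{m+1}=t$.

Let $\widetilde A$ be $A$ with its off-diagonal entries replaced by their absolute values, and let $\dot\Psi=\widetilde A\Psi$ with $\Psi(0)=I$. Then $\Psi$ is given by (5) with the absolute values of the weights, so $\Psi\ge|\Phi|$ entrywise. A nonempty walk of nonzero weight keeps its sign on a set of times of positive measure. Consequently,
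$$x\text{ is coherent}\iff\Psi(T,x)=|\Phi(T,x)|.\tag{6}$$

### B. The Rate Gap

**Theorem 3 (Rate gap).** *Consider the $C^3$ system (1) and its minimal embedding system (2).*

*(i) If some $x\in U$ is not coherent, then $e(X)\ge c|X|$ for some $c>0$ and all small cubes $X$ centered at $x$. Hence $\alpha=1$.*

*(ii) If $U$ is coherent, then $e(X)=O(|X|^3)$ uniformly on compact subsets of $U$. Hence $\alpha\ge3$.*

*(iii) If $f$ is real analytic and $U$ is forward invariant, the width error also has rate at least $3$ when $U$ is coherent, and rate $1$ otherwise.*

*Proof.* Write $\delta=|X|$. For part (i), let $X=x+[-r,r]$. Taylor expansion gives
$$H_t=\phi_t(x)+\big[-|\Phi|r,\,|\Phi|r\big]+O(\delta^2).\tag{7}$$
Linearizing $f$ on each face shows that $\phi_t(x)+[-\Psi r,\Psi r]$ solves (2) with residual $O(\delta^2)$. By Grönwall's inequality,
$$E_t=\phi_t(x)+[-\Psi r,\Psi r]+O(\delta^2).\tag{8}$$
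The lower bound now follows from (6). The matching upper bound follows from $|E_t|=O(\delta)$.

For part (ii), let $X\subset\mathcal K$ be small. Choose $\lambda>\max_i|\partial_if_i|$ on a fixed box containing a neighborhood of all trajectories from $\mathcal K$. Fix $(i,\sigma)$ and define
$$g(z)=\sigma\big(f_i(z)+\lambda z_i\big),\qquad G_t=g\circ\phi_t.$$
Since $g$ increases with $\sigma z_i$, its maximum over $E_t$ is attained on $E_t^{i\sigma}$. Equations (2) and (1) become
$$\frac d{dt}\big(e^{\lambda t}h_{i\sigma}(E_t)\big)=e^{\lambda t}\max_{E_t}g,\qquad\frac d{dt}\big(e^{\lambda t}\sigma\phi_t(x)_i\big)=e^{\lambda t}G_t(x).\tag{9}$$

The chain-rule terms of $\sigma\partial_jG_t(x)$ are $A_{ik}\Phi_{kj}$ for $k\ne i$, and $(A_{ii}+\lambda)\Phi_{ij}$. By (5), each is a sum of integrals of positive multiples of weights of timed walks from $j$ to $i$. For fixed $j$ and $x\in U$, these terms are therefore aligned over all $k$ and all $t\in[0,T]$. For $j=i$ they are nonnegative, because of the empty walk.

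Theorem 1 now gives $x^*\in X$ with
$$\int_0^T\Big(\max_XG_t-G_t(x^*)\Big)dt=O(\delta^3).\tag{10}$$
Moving $x^*$ to the face $X^{i\sigma}$ decreases no $G_t$, so we may assume $\sigma x_i^*=h_{i\sigma}(X)$.

Let $x_c$ be the center of $X$. The box $H_t$ lies within $O(\delta)$ of $\phi_t(x_c)$. The inverse of $\phi_t$ is defined and Lipschitz on a ball around this point, with radius and Lipschitz constant uniform in $t\in[0,T]$ and $x_c\in\mathcal K$. Hence there is a cube $Q$ with $X\subseteq Q\subset U$, $|Q|=O(\delta)$, and $H_t\subseteq\phi_t(Q)$ for all $t$.

Put $\varepsilon(t)=d(E_t,H_t)$. Since $g$ is Lipschitz on the fixed box, Theorem 2 gives
$$\max_{E_t}g\le\max_{H_t}g+C\varepsilon(t)\le\max_XG_t+C\delta^3+C\varepsilon(t).\tag{11}$$
Subtract the two identities in (9) at $x=x^*$ and integrate. The integrand in (10) is nonnegative, so (10) and (11) yield
$$h_{i\sigma}(E_t)-\sigma\phi_t(x^*)_i\le C\delta^3+C\int_0^t\varepsilon(\tau)\,d\tau.\tag{12}$$
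We have $\sigma\phi_t(x^*)_i\le h_{i\sigma}(H_t)\le h_{i\sigma}(E_t)$. Maximizing over $(i,\sigma)$ therefore bounds $\varepsilon(t)$ by the right side of (12). Grönwall's inequality gives $\varepsilon(t)=O(\delta^3)$.

For part (iii), the coherent case follows from $e^{\mathrm w}\le2e$. Suppose $x\in U$ is not coherent. We claim that for every small $\tau>0$, some point $x'\in\{\phi_t(x):0\le t\le T\}$ is incoherent on the horizon $\tau$. The entries of $A(\cdot,x)$ are analytic, and there are two cases.

- Some off-diagonal entry takes both signs. It then changes sign at an isolated zero $t_1\in(0,T)$, and we take $x'=\phi_{t_1-\tau/2}(x)$.
- No off-diagonal entry takes both signs. Choose $t_1$ at which every entry that is not identically zero is nonzero, and take $x'=\phi_{t_1}(x)$. Two conflicting walks at $x$ can be run from $x'$ with all times equal to zero and with the same signs.

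By invariance, $x'\in U$. By (6), $\Psi_{ij}(\tau,x')>|\Phi_{ij}(\tau,x')|$ for some $i,j$. Both matrices are $I+O(\tau)$, uniformly in the choice of $x'$. Center $X$ at $x'$, with $r_i=\delta/2$ and all other radii equal to $\delta/4$. For a fixed small $\tau$, coordinate $i$ is the widest in both (7) and (8). Hence $|E_\tau|-|H_\tau|\ge c\delta$. ∎

Under an irreducibility assumption, the theorem gives a converse to the exactness of monotone embeddings.

**Corollary 1 (Irreducible systems).** *Suppose that for each $x\in U$, the matrix $A(t,x)$ is irreducible for some $t\in[0,T]$. Then $\alpha\in\{1,\infty\}$. Moreover, $\alpha=\infty$ if and only if each point of $U$ has a neighborhood $V$ and signs $s\in\{\pm1\}^n$ such that*
$$s_is_jA_{ij}(t,x)\ge0\quad\text{for all }i\ne j,\ t\in[0,T],\ x\in V.\tag{13}$$

*Proof.* Suppose $\alpha>1$, so that $U$ is coherent. Fix a point and a time $t_0$ at which $A$ is irreducible. Its nonzero entries keep their signs on a neighborhood $V$. Using only these entries at time $t_0$, let $s_i$ be the sign of a walk from $1$ to $i$. Such a walk from $j$ to $i$ exists, and appending it to a walk from $1$ to $j$ shows that its sign is $s_is_j$. Comparison with one-step walks gives (13).

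Conversely, assume (13). For small boxes near the point, $E_t\subset\phi_t(V)$. Every maximum in (2) is then attained at one of the two corners of $E_t$ in the directions $\pm s$. These corners solve (1), so $E_t=H_t$. Compactness gives $\alpha=\infty$. ∎

**Remark 2.**

(i) *(Extremal trajectories):* In the coherent case, (12) shows that each face of $E_t$ is followed by one true trajectory over the whole horizon, up to $O(\delta^3)$. This trajectory need not start at a corner.

(ii) *(Local form):* The incoherent states form an open set, on which the error is linear. On the interior of its complement, the error is at most cubic. The remaining states form a nowhere dense set.

### C. Arbitrary Inclusion Functions

An inclusion function $\mathsf F$ bounds $f$ on the faces of the current box. Its embedding system therefore has the form
$$\frac d{dt}h_{i\sigma}(Y_t)=M_{i\sigma}(Y_t)+\Delta_{i\sigma}(Y_t),\qquad Y_0=X,\qquad\Delta_{i\sigma}\ge0.\tag{14}$$
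We say that $\mathsf F$ has *order* $\beta$ if $\Delta_{i\sigma}(Y)=O(|Y|^\beta)$ for small boxes in compact sets. We assume that (14) has an absolutely continuous solution on $[0,T]$, and allow any such solution. Define $e_{\mathsf F}$ and $\alpha_{\mathsf F}$ by replacing $E_t$ with $Y_t$ in Definition 1.

**Proposition 1 (Separation of the two errors).** *Let $\mathsf F$ have order $\beta\ge1$, and put $J(X)=\sum_{i,\sigma}\int_0^T\Delta_{i\sigma}(Y_t)\,dt$. There are $c,C>0$ such that, for small $X\subset\mathcal K$,*
$$c\,(e+J)\le e_{\mathsf F}\le C\,(e+J).$$
*In particular, $\alpha_{\mathsf F}\ge\min\{\beta,3\}$ if $U$ is coherent, and $\alpha_{\mathsf F}=1$ otherwise.*

*Proof.* Comparison with a one-point trajectory and Grönwall's inequality keep $Y_t$ within $O(|X|)$ of that trajectory. Let $u_{i\sigma}=h_{i\sigma}(Y_t)-h_{i\sigma}(E_t)$. As in (9),
$$\frac d{dt}(e^{\lambda t}u_{i\sigma})=e^{\lambda t}\Big(\max_{Y_t}g-\max_{E_t}g+\Delta_{i\sigma}(Y_t)\Big).$$
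The difference of the maxima lies between $-C\|\min(u,0)\|_\infty$ and $C\|\max(u,0)\|_\infty$. Grönwall's inequality gives first $u\ge0$ and then $\|u\|_\infty\le CJ$. Since $u\ge0$, the difference is nonnegative, so $u_{i\sigma}(T)\ge e^{-\lambda T}\int_0^T\Delta_{i\sigma}(Y_t)\,dt$. The inclusions $H_t\subseteq E_t\subseteq Y_t$ give both bounds, and Theorem 3 gives the rates. ∎

**Remark 3 (Interpreting a rate).** If $1<\alpha_{\mathsf F}<3$, the rate is limited by the inclusion function, and any third-order inclusion function raises it to at least three. One such function is the exact range of the quadratic Taylor polynomial, enlarged by a remainder bound [14]. Evaluating it requires box-constrained quadratic optimization.

## VI. Convergence Rates for Learning-Based Systems

In this section, $f(x)=f^{\mathrm o}(x,N(x))$, where the plant $f^{\mathrm o}$ and the controller $N$ are $C^3$. This includes tanh and sigmoid networks. A verifier supplies affine bounds $\underline N\le N\le\overline N$ on the current box $Y$. We recall the two constructions of [1] on a face $P$ of $Y$.

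The *interconnection-based* construction [1, Theorem 2] applies an inclusion function for $f^{\mathrm o}$ to $P\times[\min_P\underline N,\max_P\overline N]$.

The *interaction-based* construction [1, Theorem 3] uses a control box containing $N(Y)$, together with bounds on the Jacobians of $f^{\mathrm o}$. Let $x$ and $u$ be the lower corners of $P$ and of the control box. The lower bound is the componentwise minimum over $z\in P$ of
$$f^{\mathrm o}(x,u)+\underline J_x(z-x)+[\underline J_u]^+(\underline N(z)-u)+[\underline J_u]^-(\overline N(z)-u).\tag{15}$$
Here $\underline J_x,\underline J_u$ are the lower Jacobian bounds, $[\cdot]^+=\max(\cdot,0)$, and $[\cdot]^-=\min(\cdot,0)$. The upper bound is analogous.

We make the following accuracy assumptions, uniformly on compact sets:

- $\overline N-\underline N=O(|Y|^2)$ on $Y$;
- the control box and the Jacobian intervals have width $O(|Y|)$;
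- the endpoints of the open-loop inclusion function are accurate to second order in the width of its argument.

The first holds, for example, for a tangent plane of $N$ shifted by a Hessian bound.

Write $A^{\mathrm o}=D_xf^{\mathrm o}$, $B=D_uf^{\mathrm o}$, and $K=DN$. For $i\ne j$, the cancellation between plant and controller is
$$\gamma_{ij}=|A^{\mathrm o}_{ij}|+\sum_l|B_{il}K_{lj}|-\Big|A^{\mathrm o}_{ij}+\sum_lB_{il}K_{lj}\Big|\ge0.$$

**Theorem 4 (Closed-loop rates).** *Under these smoothness and accuracy assumptions, the following statements hold.*

*(i) The interaction-based embedding has rate at least $2$ if $U$ is coherent for the closed loop. Otherwise it has rate $1$.*

*(ii) The interconnection-based embedding has rate at least $2$ if $U$ is coherent and every $\gamma_{ij}$ vanishes along all trajectories from $U$ on $[0,T]$. Otherwise it has rate $1$.*

*(iii) If $f^{\mathrm o}(x,u)=f_0(x)+Bu$ with $B$ constant, and the interconnection uses the minimal inclusion functions of $f^{\mathrm o}$ and $N$, then (ii) holds with $3$ in place of $2$.*

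*Proof.* For part (i), Taylor's theorem and the assumptions show that (15) equals $f(z)+O(|Y|^2)$ on $P$. The same holds for the upper bound. Apply Proposition 1 with $\beta=2$.

For part (ii), let $r$ be the vector of radii of $Y$. On the face $Y^{i\sigma}$, the $l$th control interval is centered at the value of $N_l$ at the center of the face and has radius $\sum_{j\ne i}|K_{lj}|r_j$, both up to $O(|Y|^2)$. Therefore
$$\Delta_{i\sigma}(Y)=\sum_{j\ne i}\gamma_{ij}r_j+O(|Y|^2),$$
with $\gamma_{ij}$ evaluated at any point of $Y$. If all $\gamma_{ij}$ vanish along the trajectories, then $J(X)=O(|X|^2)$.

Otherwise, some $\gamma_{ij}$ is positive on a time interval along the trajectory of some $x\in U$. For cubes $X$ centered at $x$, every radius of $Y_t\supseteq H_t$ is at least $c|X|$, by (7) and the invertibility of $\Phi$. Thus $J(X)\ge c'|X|$. Proposition 1 gives the claim.

For part (iii), the first-order calculation is unchanged. On $P=Y^{i\sigma}$ we now have
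$$\Delta_{i\sigma}(Y)=\max_P\sigma(f_0)_i+\sum_l\max_P\sigma B_{il}N_l-\max_P\sigma f_i.$$
If the $\gamma_{ij}$ vanish, the partial derivatives of $\sigma(f_0)_i$ and the $\sigma B_{il}N_l$ in each direction $j\ne i$ are aligned on the open set $\phi_t(U)$. This set contains $Y_t$ when $X$ is small. Theorem 1, applied within the face, gives $J(X)=O(|X|^3)$. Proposition 1 and Theorem 3 complete the proof. ∎

**Remark 4 (The role of interactions).** Accounting for interactions removes the first-order loss within each Jacobian entry. No inclusion function removes the loss caused by incoherence. For instance, $\dot x_1=x_2$, $\dot x_2=N(x)$ has $\alpha=1$ as soon as a trajectory from $U$ visits a point where $\partial_1N<0$.

## VII. Examples and Attainable Rates

Our main examples are the cascades
$$\dot p=0,\qquad\dot z_1=g_1(p),\qquad\dot z_2=g_2(p),\qquad\dot z_3=z_1+z_2,\tag{16}$$
on $U=V\times\mathbb R^3$, where $V$ is a small neighborhood of the origin. Let $P$ be the projection of $X$ onto the $p$ variables. Integrating (2) gives
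$$e(X)=\tfrac{T^2}{2}\max\{D_+,D_-\},\qquad D_\sigma=\max_P\sigma g_1+\max_P\sigma g_2-\max_P\sigma(g_1+g_2).$$
The width error has the same rate, as one sees by making the $z_3$ side of $X$ a large fixed multiple of the other sides. Writing $\operatorname{osc}$ for maximum minus minimum, we also have
$$D_\pm\le\operatorname{osc}_P(g_2-\kappa g_1)\quad\text{for every }\kappa\ge0.\tag{17}$$

### A. Smooth Systems

**Theorem 5 (Attainable rates).** *As the dimension, the vector field, and $U$ vary:*

*(i) the rates of $C^3$ vector fields form exactly the set $\{1\}\cup[3,\infty]$;*

*(ii) polynomial vector fields attain $3+\frac m{2m+1}$ for every integer $m\ge0$, and every rational rate at least $7/2$;*

*(iii) $C^\infty$ vector fields attain every real rate at least $7/2$.*

*Proof.* For part (i), Theorem 3 excludes all other values. A planar rotation has rate $1$, the zero field has rate $\infty$, and rate $3$ is covered by part (ii).

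For $a\ge2$, take a scalar $p$ and
$$g_1=p^2,\qquad g_2=\max(p,0)^a.\tag{18}$$
If $0\notin P$, both functions are monotone in the same direction and $D_\pm=0$. Otherwise, (17) with $\kappa=0$ gives $D_\pm\le|P|^a$. On $P=[-\sqrt{b^2+b^a},\,b]$ we have $D_+=b^a$. The rate is therefore $a$, and the vector field is $C^3$ when $a>3$.

For parts (ii) and (iii), let $p=(x,y)$ and $g_2=(1+\Lambda)g_1$. We use two families. In the second, $\epsilon\ge0$ is a small parameter and $\mu\ge0$ is fixed, with $\epsilon^0=1$.

| Family | $g_1$ | $\Lambda$ | $\eta$ | $\rho$ | $\nu$ |
|---|---|---|---|---|---|
| I | $x^2+xy^{2m+1}+x^3y$ | $y^{m+1}/(m+1)$ | $y$ | $\delta^{1/(2m+1)}$ | $m/(2m+1)$ |
| II | $x^2+x(y^2+\epsilon)$ | $\epsilon^\mu y^2$ | $y^2$ | $\delta^{1/2}$ | $1/2+\mu$ |

We show that the worst error on boxes of width $\delta$ has order $\delta^{3+\nu}$.

*Monotonicity.* Near the origin, both $g_1$ and $g_2$ are nondecreasing in $\eta$ for $x\ge0$, and nonincreasing in $\eta$ for $x\le0$. In family I, put $W=(2m+1)y^{2m}+x^2$. Then
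$$\partial_yg_1=xW,\qquad\partial_yg_2=x\big[(1+\Lambda)W+xy^m+y^{m+1}(y^{2m}+x^2)\big].$$
The bracket is nonnegative for $|y|\le1/4$, because $|xy^m|\le W/2$. In family II,
$$\partial_\eta g_1=x,\qquad\partial_\eta g_2=x\big[1+\Lambda+\epsilon^\mu(x+y^2+\epsilon)\big].$$

*Upper bound.* Let $|P|\le\delta$. If $x$ has no zero on $P$, both functions are optimized at the same extreme value of $\eta$. There they are positively proportional, so $D_\pm=0$. If $\partial_xg_1$ has no zero on $P$, both are optimized at the same endpoint in $x$, and then at the same extreme value of $\eta$. Again $D_\pm=0$.

In the remaining case, $|x|\le\delta$ on $P$. The zero of $\partial_xg_1$ then forces $y=O(\rho)$ on $P$, and also $\epsilon=O(\delta)$ in family II. Hence $g_1=O(\delta^2)$ and $\operatorname{osc}_P\Lambda=O(\delta^{1+\nu})$. Taking $\kappa$ in (17) to be a value of $1+\Lambda$ on $P$ gives $D_\pm=O(\delta^{3+\nu})$.

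*Lower bound.* Take $P=[-b,\delta]\times[\rho,\rho+\delta]$, with $\epsilon=\delta$ in family II. The sum $g_1+g_2$ is convex in $x$. By the monotonicity above, it is maximized at $p_-=(-b,\rho)$ or at $p_+=(\delta,\rho+\delta)$.

We have $\delta^2\le g_1(p_+)=O(\delta^2)$. The value of the sum at $p_-$ is zero for $b=0$, and exceeds its value at $p_+$ when $b$ is a large fixed multiple of $\delta$. Choose $b=O(\delta)$ so that the two values agree. Then
$$D_+\ge g_1(p_-)-g_1(p_+)=g_1(p_+)\,\frac{\Lambda(p_+)-\Lambda(p_-)}{2+\Lambda(p_-)}\ge c\,\delta^{3+\nu}.$$

It remains to make $\epsilon$ a function of the state in family II. Add a coordinate $q$ to $p$. For rational $\mu=k/l$, put $\epsilon=q^{2l}$, which gives polynomials. For arbitrary $\mu$, put $\epsilon=\exp(-1/q^2)$, which gives $C^\infty$ functions. Finally, add $q$ to both $g_1$ and $g_2$. Near the origin both now increase with $q$, so $q$ is optimized at a common endpoint. Thus $D_\pm$ are the quantities already estimated for fixed $\epsilon$. ∎

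### B. A ReLU Controller

Take $a=2$ in (18). Then (16) is a polynomial plant with $\dot z_2=u^2$, controlled by $u=\operatorname{ReLU}(p)$. Its minimal embedding system has rate exactly $2$. For $2<a<3$, the same construction gives a $C^2$ vector field of rate $a$. Thus $C^3$ cannot be replaced by $C^2$ in Theorem 3.

### C. A Time-Varying Disturbance

Consider $\dot x_1=1$, $\dot x_2=x_1w(t)$ with $T=2$ and $w(t)$ in an interval $\mathcal W$. Measure the error against the total uncertainty $\delta=\max\{|X|,|\mathcal W|\}$.

If $0\notin\mathcal W$, each bound is attained by an extreme value of $x_1(0)$ and a pointwise optimal disturbance, so the embedding is exact. If $0\in\mathcal W$, changing $x_1$ within its interval changes $\dot x_2$ by at most $\delta^2$, so the error is $O(\delta^2)$.

For $X=[-1-b,-1+b]\times\{0\}$ and $\mathcal W=[-b,b]$, the embedding bounds $x_2(2)$ by $b(1+2b)$. The true maximum is $b(1+b^2)$. The rate is therefore exactly $2$, and the gap does not extend to general time-varying disturbances.

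## VIII. Conclusions

For $C^3$ disturbance-free systems on a fixed horizon, the minimal embedding system has locally uniform rate one or at least three, and every such rate occurs. Coherence decides between the two cases. It also decides whether a more accurate inclusion function can raise the rate above one.

The classification is complete for $C^3$ vector fields, but not for $C^\infty$ ones. In the interval $(3,7/2)$, our polynomial examples give the sequence $10/3,\ 17/5,\ 24/7,\dots$. We do not know whether a $C^\infty$ vector field can have any other rate in that interval.
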